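# Sharp Batch-Size Bounds for Memoryless Balanced Penalty Methods on Convex Problems under Box Split Feasibility Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the convergence theory of the Adaptive Balanced Penalty (ABP) method of Hoang, Le and Thang survives mini-batch sampling without memory. The setting is their Bi-Level Scalarized Split Problem with convex objectives, a compact decision set, a box target region and bounded unbiased noise. We consider all projected iterations whose direction is a fixed function of the current $B$ samples. We require asymptotic error at most $\varepsilon$ from every starting point and for all Robbins–Monro step sizes.

For nondegenerate problem data, no such rule is exact. If the upper corner of the box dominates the optimal unconstrained Chebyshev level, which forces a zero bound gap, the least batch size is $\Theta(\log(1/\varepsilon))$. If the box cuts that level and the gap is known to be at most $\varepsilon_0\ge 6\varepsilon$, with $\varepsilon_0$ small, it is $\Theta(\log(1/\varepsilon)\log(\varepsilon_0/\varepsilon))$. For two objectives and fixed $\varepsilon_0$, the best errors in these regimes are $e^{-\Theta(B)}$ and $e^{-(\pi+o(1))\sqrt B}$. The lower bounds hold even for subsequences. The matching rules converge almost surely when the gap is zero or there are two objectives, and otherwise reach the accuracy along a subsequence.

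**Highlights**

- A fixed batch size rules out exact memoryless convergence, even under the zero-gap condition.
- For convex problems with box targets, a bound gap $\varepsilon_0$ costs a factor $\log(\varepsilon_0/\varepsilon)$ in batch size.
- Rational penalty weights attain the lower bounds, with the sharp constant $1/\pi^2$ for two objectives.

**Keywords:** Multi-objective optimization; Split feasibility problem; Penalty method; Mini-batch bias; Lower bounds; Rational approximation

## 1. Introduction

Multi-objective learning seeks trade-offs among losses that can only be observed through samples. In *Controllable Pareto Front Learning* (CPFL), one hypernetwork is trained to serve all preference vectors (Navon et al., 2021). Each training step draws a new preference, so there is no single loss vector to average over time. It is therefore natural to compute the task weights from the current mini-batch alone.

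Hoang et al. (2026) add the requirement that the losses meet a target region $Q$, and formulate the result as the *Bi-Level Scalarized Split Problem* (BSSP). Their ABP algorithm is driven by a lower bound $\varphi_{\rm lb}$ on the optimal value $\varphi^*$. With exact evaluations, it converges when the *bound gap* $\sigma=\varphi^*-\varphi_{\rm lb}$ is zero. When $\sigma\le\varepsilon_0$, they prove approximate bounds along a subsequence. Their networks are trained on mini-batches, and they leave the stochastic analysis open.

The obstacle is that a nonlinear function of a sample mean is biased. One can remove the bias by growing the batch (Liu and Vicente, 2019) or by maintaining auxiliary variables (Wang et al., 2017; Fernando et al., 2023). At a fixed batch size $B$, Levy et al. (2020) and Hu et al. (2020) bound the plug-in bias of related objectives by powers of $1/B$. The closest result that we know is due to He and Kasiviswanathan (2023). They reach bias $O(B^{-k})$ by extrapolation for functions with $2k$ bounded derivatives, a hypothesis that the Chebyshev maximum violates. To our knowledge, the best error over all fixed-batch rules has not been determined for the BSSP, and its dependence on the bound gap has not been studied.

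Our approach combines two established ideas. First, the mean of a statistic of $B$ samples is a polynomial in the sampling distribution (Halmos, 1946), a fact used for lower bounds in elicitation by Casalaina-Martin et al. (2017). Second, clearing a positive denominator preserves signs, which makes the rational approximations of Zolotarev and Newman (1964) available to polynomials. This device is due to Beigel et al. (1995). Sherstov (2013) proved it optimal for sign-representing conjunctions, and our zero-gap bound is an analogue of his theorem on two majorities for vector fields.

**Contributions.** We work with convex objectives, a compact decision set, a box $Q$ and bounded noise. Rules are memoryless and time-invariant, and must succeed from every start and for all Robbins–Monro steps. The two nondegenerate regimes are specified in Assumption 1.

(i) **Zero gap.** Error $\varepsilon$ requires batch size $\Omega(\log(1/\varepsilon))$, even along a subsequence. This order suffices for almost sure convergence to an $\varepsilon$-solution. The lower bound rests on a reflection inequality for polynomials.

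(ii) **Positive gap.** For each fixed number of objectives, the least batch size giving error $\varepsilon$ along a subsequence is $\Theta(\log(1/\varepsilon)\log(\varepsilon_0/\varepsilon))$.

(iii) **Sharp constant for two objectives.** As $\varepsilon_0/\varepsilon\to\infty$, the leading constant in (ii) is $1/\pi^2$. It is attained by a rule whose whole sequence converges almost surely.

*Organization.* Section 2 recalls the BSSP and three classical tools. Section 3 defines the sampling model. Section 4 states the lower bounds and the matching algorithm, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2. Preliminaries

Vector inequalities are componentwise, and logarithms are natural.

**Definition 2.1 (BSSP with a box target).** Let $C\subset\mathbb R^n$ be compact and convex. Let $F=(f_1,\dots,f_m)$, $m\ge2$, have convex $C^1$ components on $\mathbb R^n$, and put $z_i^*=\min_C f_i$. For a preference $r>0$ with $\sum_i r_i=1$, define
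$$\varphi(x)=\max_i r_i\bigl(f_i(x)-z_i^*\bigr),\qquad \varphi_{\rm lb}=\min_C\varphi .$$
A box $Q$ with upper corner $b$ has downward hull $Q^+=\{y:y\le b\}$, and the problem is
$$\varphi^*=\min\{\varphi(x):x\in C,\ F(x)\le b\}.\tag{BSSP}$$
We assume feasibility, write $x^*$ for a solution, and set $\sigma=\varphi^*-\varphi_{\rm lb}$. The *error* of a point is
$$\operatorname{err}(x)=\max\Bigl\{\varphi(x)-\varphi^*,\ \max_i\,(f_i(x)-b_i)\Bigr\}.$$
On $C$, it is nonnegative and vanishes exactly at the solutions.

**Lemma 2.1 (Newman, 1964).** *Every nonzero polynomial $P$ satisfies*
$$\int_0^\infty\Bigl|\log\Bigl|\frac{P(v)}{P(-v)}\Bigr|\Bigr|\,\frac{dv}{v}\le\frac{\pi^2}{2}\deg P .$$

*Proof.* It suffices to treat one factor $v+\zeta$. Replacing $\zeta$ by its real part does not decrease the integrand. The integral is zero for $\zeta=0$. For any other real $\zeta$, it equals $2\int_0^1\log\frac{1+v}{1-v}\frac{dv}v=\pi^2/2$. ∎

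**Lemma 2.2 (Zolotarev).** *Let $0<a<a'$ and $0<\eta<1$. There is a polynomial $N(t)=\prod_j(t+a_j)$ with all $a_j\in[a,a']$ such that*
$$\deg N=\bigl\lceil\pi^{-2}\log(4a'/a)\log(4/\eta)\bigr\rceil,\qquad N(-t)^2\le\eta\,N(t)^2\quad(a\le t\le a').$$

Here $N(-t)/N(t)$ is Zolotarev's extremal function. See Akhiezer (1990, §§50–51) and, for the explicit bound, Beckermann and Townsend (2017, Corollary 3.2 and the inequality following it).

**Lemma 2.3 (Robbins and Siegmund, 1971).** *Let $X_k,X_k'\ge0$ be adapted to a filtration $(\mathcal F_k)$, and let $a_k\ge0$ be summable. If $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-X_k'+a_k$, then almost surely $X_k$ converges and $\sum_k X_k'<\infty$.*

## 3. Problem formulation

### 3.1 From exact evaluations to samples

We fix the *public data* $\mathcal D=(r,z^*,\varphi_{\rm lb},b)$, with $\varphi_{\rm lb}>0$, and a known gap bound $\varepsilon_0$. Unless stated otherwise, implied constants may depend on $\mathcal D$, including $m$, but not on $n$, $\varepsilon$ or $\varepsilon_0$. The *level point* $c$, with $c_i=z_i^*+\varphi_{\rm lb}/r_i$, satisfies
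$$\varphi(x)-\varphi_{\rm lb}=\max_i r_i\bigl(f_i(x)-c_i\bigr).\tag{1}$$

An *instance* is a BSSP with data $\mathcal D$ and $\sigma\le\varepsilon_0$, together with an oracle. Each call at $x\in C$ returns a fresh independent pair $(Y,Z)$ with
$$\mathbb EY=F(x),\qquad \|Y-F(x)\|_\infty\le1,\qquad \mathbb EZ=J_F(x).$$
The matrix $Z$ is bounded by a constant that may depend on the instance.

### 3.2 From ABP to memoryless rules

**Definition 3.1 (Memoryless rule).** A *rule of batch size $B$* specifies, for each $n$, a Borel map $D$ that is bounded on bounded sets. It generates
$$x^{k+1}=P_C\bigl(x^k-\lambda_kD(Y^1,Z^1,\dots,Y^B,Z^B)\bigr),\tag{2}$$
where the samples are drawn at $x^k$. The map may depend on $\mathcal D$, $\varepsilon$ and $\varepsilon_0$. It receives no other information about $k$, $x^k$ or $C$.

This class contains projected gradient steps on smooth mini-batch losses. It also allows indicators, normalization, clipping, sample splitting and extrapolation.

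**Definition 3.2 (Accuracy).** Consider all instances, all $x^0\in C$, and all positive steps with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. A rule is

- *weakly $\varepsilon$-accurate* if, in every case, $\liminf_k\operatorname{err}(x^k)\le\varepsilon$ almost surely;
- *$\varepsilon$-convergent* if, in every case, $x^k$ converges almost surely to a point of error at most $\varepsilon$.

The least batch sizes of such rules are denoted by $B_{\rm w}\le B_{\rm c}$.

The two notions correspond to the subsequential and full-sequence theorems of Hoang et al. (2026), which also allow any start and any Robbins–Monro steps.

## 4. Lower bounds, algorithm and convergence analysis

### 4.1 Assumptions

Put $L=\log(1/\varepsilon)$ and $K=\varepsilon_0/\varepsilon$.

**Assumption 1.** One of the following holds.

**(Z)** *Zero-gap regime.* We have $c\le b$, $\varepsilon_0=0$ and $0<\varepsilon\le1/2$.

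**(P)** *Positive-gap regime.* We have $z^*<b$ and, after renumbering, $c_1<b_1$ and $b_2<c_2$. With $\gamma=c_2-b_2$ and $v_0=\frac12\min\{\gamma,\,b_2-z_2^*,\,\frac12\}$, the tolerances satisfy
$$0<\varepsilon<\min\{v_0,r_1/12\},\qquad 6\varepsilon\le\varepsilon_0\le\min\{1,r_1(b_1-c_1)\}.$$

**Remark 1 (The two regimes).** If $c\le b$, every minimizer of $\varphi$ on $C$ is feasible, so $\sigma=0$. For $m=2$ and $z^*<b$, the two conditions on $\mathcal D$ cover all feasible problems. Indeed, suppose $b_2<c_2$. By (1), $f_1\ge c_1$ on a neighbourhood of $x^*$ in $C$. If $f_1(x^*)=c_1$, convexity gives $z_1^*=c_1$, contrary to $\varphi_{\rm lb}>0$. Hence $\sigma>0$ and $c_1<b_1$.

From now on we translate the objective space so that $c=0$. Then $z^*<0$.

### 4.2 Lower bounds

The hard instances have $n=2$ and $f_i\equiv z_i^*$ for $i\ge3$. Let $o=(0,0)$ under (Z) and $o=(0,b_2)$ under (P). The oracle rounds $f_1$ and $f_2$, independently and without bias, to adjacent points of the grids $o_i+\frac12+\mathbb Z$. It reports the other values and the Jacobian exactly.

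Let $V=o+(-\frac12,\frac12)^2$. For $y\in V$, let $w(y)\in\mathbb R^2$ be the mean of $D$ at a point where $(f_1,f_2)$ has value $y$ and Jacobian $I_2$. Each of the $4^B$ possible batches has a probability of degree $B$ in each $y_i$. Hence **the components of $w$ are polynomials of degree at most $B$ in each variable.**

**Definition 4.1 (Admissible pair).** A pair $(y,u)\in V\times(\mathbb R^2\setminus\{0\})$ is *admissible* if there is a one-dimensional BSSP with data $\mathcal D$ and $\sigma\le\varepsilon_0$ such that:

- its decision set is an interval $T$ with $0$ in its interior;
- $f(t):=(f_1(t),f_2(t))$ equals $y+tu$ near $t=0$;
- $\operatorname{err}(t)>\varepsilon$ for all $t\in T$ with $t\le0$.

**Lemma 4.1 (Barrier).** *Let $(y,u)$ be admissible. If $\langle w(y),u\rangle>0$, or if $w\equiv0$, then the rule is not weakly $\varepsilon$-accurate. Its failure probability can be made arbitrarily close to one. (Proof in Appendix A.1.)*

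**Lemma 4.2 (Sign conditions).** *Let the rule be weakly $\varepsilon$-accurate.*

*(a) Under (Z), let $y\in V$ satisfy $y>(z_1^*,z_2^*)$ and $\max(r_1y_1,r_2y_2)>\varepsilon$. Then $w\not\equiv0$, $w(y)\ge0$ and $\langle w(y),y\rangle\ge0$.*

*(b) Under (P), we have $w\not\equiv0$. For $s\in(2\varepsilon/r_1,3\varepsilon/r_1)$, put $W_i(v)=w_i(s,b_2+v)$. Then, for $\varepsilon<v\le v_0$,*
$$0\le\frac{\varepsilon_0}{2r_1}W_1(v)\le vW_2(v),\qquad 0\le vW_2(-v)\le\frac s2W_1(-v).\tag{3}$$
*(Proof in Appendix A.1.)*

*Part (b) can be analysed on a single line. Part (a) couples three quadrants, and we compare them with the next inequality.*

**Lemma 4.3 (Reflection inequality).** *Let $t_0>0$ and $t_j=64^{-j}t_0$ for $0\le j\le d$. There are weights $\mu_j>0$ such that every polynomial $P$ of degree at most $d$ satisfies*
$$\sum_j\mu_j|P(-t_j)|\le\kappa\sum_j\mu_j|P(t_j)|,\qquad\kappa=1.7 .$$
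*(Proof in Appendix A.2.)*

*What matters is that $\kappa$ is independent of $d$ and smaller than $\sqrt3$.*

**Theorem 4.4 (Lower bounds).**

*(i) Under (Z), $B_{\rm w}\ge L/\log64-O(1)$.*

*(ii) Under (P),*
$$B_{\rm w}\ge\frac1{\pi^2}\,\log\frac{v_0}{\varepsilon}\;\log\frac{\varepsilon_0}{3\varepsilon}.$$
*(Proof in Appendix A.2.)*

**Remark 2 (Mini-batch ABP).** The original ABP step penalizes the distance to $C$ instead of projecting. Appendix A.5 shows that Theorem 4.4 also applies to this step when it is run on batch averages with constant weights, for any prescribed Robbins–Monro sequence. It also gives zero-gap data on which that step has worst-case error $\Omega(B^{-1/2})$.

### 4.3 Algorithm and convergence results

We replace the derivative of the quadratic penalty by a rational function.

**Lemma 4.5 (Rational penalty weight).** *Let $0<\varepsilon\le1/2$ and $A\ge5$. There exist $\varepsilon_1\in(0,\varepsilon)$ and polynomials $p,q$, positive on $\mathbb R$, such that $\omega=q/p$ has the following properties:*

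- *(W1) $\omega$ is nondecreasing on $(-\infty,\varepsilon]$;*
- *(W2) $(\varepsilon-v)\,\omega(v)\le1$ for $v\le0$;*
- *(W3) $\varepsilon_1\omega(\varepsilon_1)\ge A$, and $(v-\varepsilon_1)\,\omega(v)\ge A$ for $\varepsilon\le v\le3$.*

*The degrees of $p$ and $q$ are at most $\pi^{-2}L\log A+O(L\log\log A+\log A)$, with an absolute constant. (Proof in Appendix A.3.)*

*Property (W1) makes the associated penalty convex, which will give convergence of the whole sequence.*

**Algorithm 1 (Rational balanced penalty rule).**

*Require:*

- Finitely many functions $h_a$, each of the form $\theta f_i-\text{const}$ with $0<\theta\le1$.
- A field $\Phi(x)=\sum_iR_i(F(x))\nabla f_i(x)$ with rational weights $R_i$.
- A polynomial $\Pi>0$ on $\mathbb R^m$ such that each $\Pi R_i$ is a polynomial of total degree at most $B-2$.

*Direction:*

1. If some $h_a$, evaluated with $Y^1$ in place of $F(x)$, exceeds $2$, take the first such $a$. Output the estimate of $\nabla h_a$ given by $Z^B$.
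2. Otherwise, estimate each $\Pi R_i$ by evaluating the factors of every monomial on distinct samples among $Y^2,\dots,Y^{B-1}$. Output the combination of the rows of $Z^B$ with these coefficients.

In Step 2, the sample $Y^1$ may select $(\Phi,\Pi)$ from a finite list. By independence and the noise bound, the mean output conditional on $Y^1$ is
$$\begin{cases}\nabla h_a(x)&\text{in Step 1, and then }h_a(x)>1,\\ \Pi(F(x))\,\Phi(x)&\text{in Step 2, and then }\max_ah_a(x)\le3.\end{cases}\tag{4}$$

**Theorem 4.6 (Matching upper bounds).** *Suitable choices in Algorithm 1 give the following.*

*(i) If $\varepsilon_0=0$ and $0<\varepsilon\le1/2$, then $B_{\rm c}=O(m\log m\cdot L)$, with an absolute constant.*

*(ii) Under (P) with $m=2$, $B_{\rm c}\le\pi^{-2}L\log K+O(L\log\log K)$.*

*(iii) Under (P) with any $m\ge2$, $B_{\rm w}=O(L\log K)$.*

*(Proof in Appendix A.4.)*

**Remark 3 (Summary of the bounds).** Table 1 combines Theorems 4.4 and 4.6.

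| Regime | Least batch size as $\varepsilon\to0$ | Best error ($\varepsilon_0$ fixed) | Attained by |
|---|---|---|---|
| (Z), fixed $m$ | $\Theta(L)$ | $e^{-\Theta(B)}$ | whole sequence |
| (P), $m=2$, $K\to\infty$ | $(\pi^{-2}+o(1))L\log K$ | $e^{-(\pi+o(1))\sqrt B}$ | whole sequence |
| (P), fixed $m$ | $\Theta(L\log K)$ | $e^{-\Theta(\sqrt B)}$ | subsequence |

*Table 1. Optimal performance of memoryless rules. Every lower bound holds even for subsequences.*

## 5. Conclusion

We have determined the batch size that memoryless rules need for the convex BSSP with a box target, in both regimes of Assumption 1.

*Summary of results.* Exact convergence is lost at every fixed batch size, whatever penalty or weighting is used. The zero-gap condition nevertheless has a precise value in this model: it lowers the required batch size from order $\log^2(1/\varepsilon)$ to order $\log(1/\varepsilon)$. A lower bound accurate to $\varepsilon_0$ interpolates between these orders.

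*Limitations and future work.* The matching rules are meant to show sharpness. Their variance can be very large, and we prove no bound on the number of iterations. The lower bounds do not cover time-varying rules or methods with state, such as Adam or an adaptive penalty coefficient. They also use an unfavourable starting point, so they leave room for warm starts. We do not determine the optimal dependence on $m$, the answer for curved target regions, or whether $B_{\rm c}=O(L\log K)$ under (P) when $m\ge3$.

## Appendix A. Full proofs for Section 4

### A.1 Barriers and sign conditions (Lemmas 4.1 and 4.2)

*Role: These lemmas turn accuracy of the stochastic iteration into inequalities for $w$.*

**Proof of Lemma 4.1.** Take $T$ and $f$ from Definition 4.1. For $x\in\mathbb R^2$, let $t(x)=\langle x,u\rangle/\|u\|^2$. Use the decision set $C=\{tu:t\in T\}$, and take the first two objectives to be the components of
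$$f(t(x))+x-t(x)u .$$
They are convex and $C^1$, equal $f(t)$ at $tu$, and equal $y+x$ near the origin. This instance has the same data and errors as the one-dimensional problem. Writing $x^k=t_ku$, iteration (2) becomes
$$t_{k+1}=P_T(t_k-\lambda_kd_k),\qquad d_k=\langle D,u\rangle/\|u\|^2,$$
with $|d_k|\le M$ for a constant $M$.

Under either hypothesis, there is $\delta>0$ such that $\mathbb E[d_k\mid\mathcal F_k]\ge0$ whenever $t_k\in[0,\delta]$. Shrinking $\delta$, we also have $\operatorname{err}\ge\varepsilon'$ on $T\cap(-\infty,\delta]$ for some $\varepsilon'>\varepsilon$.

Start at $t_0=0$, and let $\tau$ be the first $k$ with $t_k>\delta$. Since $0\in T$, projection does not increase the positive part $t_+$. Hence
$$(t_{k+1})_+^2\le(t_k)_+^2-2\lambda_k(t_k)_+d_k+M^2\lambda_k^2 .$$
For $k<\tau$, the middle term has nonpositive conditional mean. Stopping at $\tau$ gives
$$\mathbb P(\tau<\infty)\le M^2\delta^{-2}\sum_k\lambda_k^2 .$$
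This is arbitrarily small for $\lambda_k=\lambda/(k+1)$ with small $\lambda$. On $\{\tau=\infty\}$, every iterate has error at least $\varepsilon'$. ∎

**Proof of Lemma 4.2.** We exhibit admissible pairs. Lemma 4.1 then gives $w\not\equiv0$ and $\langle w(y),u\rangle\le0$ for each of them. The functions below are convex and piecewise affine. Replacing each corner by a sufficiently short parabolic arc makes them $C^1$ and preserves the stated properties.

*Step 1 (nonnegativity).* Let $y\in V$ satisfy $y>(z_1^*,z_2^*)$ and $r_iy_i>\varepsilon$, where $i\in\{1,2\}$ under (Z) and $i=1$ under (P). Let $j$ be the other index, and fix any $u<0$. For a large $\theta>0$ and a slope $\Lambda\ge1$, define the following functions.

- $f_i$ follows $y_i+tu_i$ down to the value $y_i/2$. It then follows the line from there through $(\theta,0)$.
- $f_j(t)=\max\{y_j+tu_j,\ z_j^*,\ \Lambda(t-\theta)\}$.

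For large $\theta$, the function $f_i$ is convex and $f_j$ has a flat piece inside $(0,\theta)$. Let $T=[-1,\theta']$, where $f_i(\theta')=z_i^*$. Then the ideal point is $z^*$. Moreover, $\max(r_1f_1,r_2f_2)$ has minimum $0$, attained at $\theta$. So the data are $\mathcal D$.

Under (Z), the gap is zero. Under (P), the point $\theta-\gamma/\Lambda$ is feasible for large $\Lambda$, and it shows that $\sigma\to0$ as $\Lambda\to\infty$. In both cases we can arrange $\sigma\le\varepsilon_0$ and $\operatorname{err}(t)\ge r_iy_i-\sigma>\varepsilon$ for $t\le0$. Thus $\langle w(y),u\rangle\le0$ for every $u<0$, which means $w(y)\ge0$.

*Step 2 (part (a)).* By Step 1, only the case $y_1y_2<0$ remains. Take $f(t)=(1-t)y$ and $T=\{t:f(t)\ge(z_1^*,z_2^*)\}$. This is a compact interval with $0$ and $1$ in its interior. The ideal point is $z^*$, and $t=1$ is a solution with zero gap. The error exceeds $\varepsilon$ for $t\le0$. Hence $(y,-y)$ is admissible.

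*Step 3 (part (b)).* Let $y=(s,b_2+v)$ with $\varepsilon<|v|\le v_0$. Step 1 gives $w(y)\ge0$. Put
$$\rho=\varepsilon_0/(2r_1)\ \text{ if }v>0,\qquad \rho=s/2\ \text{ if }v<0 .$$
In the first case $\rho>s$, because $\varepsilon_0\ge6\varepsilon$.

Use a coordinate $h$ with $f_2=b_2+h$. Let $f_1$ follow the line through $(v,s)$ of slope $-\rho/|v|$ down to the value $s/4$, and then the line from there through $(\gamma,0)$. The first line vanishes at $v+s|v|/\rho<2|v|\le\gamma$, so $f_1$ is convex. Its corner lies to the right of both $v$ and $0$.

Let $h$ range from $z_2^*-b_2$ to the point where $f_1=z_1^*$. The data are $\mathcal D$, with $\varphi_{\rm lb}$ attained at $h=\gamma$. At $h=0$, the value of $f_1$ is $s+\rho$ if $v>0$ and $s/2$ if $v<0$. Both values are at most $\varepsilon_0/r_1\le b_1$. So $h=0$ is the solution, and $\sigma\le\varepsilon_0$.

If $v>0$, every $h\ge v$ violates the constraint by more than $\varepsilon$. With $t=v-h$, the direction $u=(\rho/v,-1)$ is admissible. If $v<0$, every $h\le v$ has $\varphi-\varphi^*\ge r_1s/2>\varepsilon$. With $t=h-v$, the direction $u=(-\rho/|v|,1)$ is admissible. These two directions give (3). ∎

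### A.2 Polynomial obstructions (Lemma 4.3 and Theorem 4.4)

*Role: These arguments show that polynomials of low degree cannot satisfy Lemma 4.2.*

**Proof of Lemma 4.3.** Put
$$E_i=\prod_{l=0}^d(t_i+t_l),\qquad \Delta_j=\prod_{l\ne j}|t_j-t_l|,\qquad \mu_i=\frac{\sqrt{t_i}}{E_i}.$$
Lagrange interpolation at the nodes $t_j$ gives
$$|P(-t_i)|\le\sum_j\frac{E_i}{(t_i+t_j)\Delta_j}\,|P(t_j)| .$$
Multiply by $\mu_i$ and sum over $i$. The coefficient of $\mu_j|P(t_j)|$ on the right is
$$\frac{E_j}{2t_j\Delta_j}\cdot\sum_i\frac{2\sqrt{t_it_j}}{t_i+t_j}.$$
The first factor is at most
$$\prod_{k\ge1}\Bigl(\frac{1+64^{-k}}{1-64^{-k}}\Bigr)^2\le e^{256/63^2}<1.07 .$$
The second is at most $1+4\sum_{k\ge1}8^{-k}=11/7$. Their product is below $1.7$. ∎

**Proof of Theorem 4.4(i).** Apply Lemma 4.3 with $d=B+1$ and $t_0=\frac12\min\{\frac12,-z_1^*,-z_2^*\}$. Suppose that a rule is weakly $\varepsilon$-accurate with $\varepsilon<\min(r_1,r_2)\,t_d$. Then Lemma 4.2(a) applies at all points $(t_i,t_j)$, $(t_i,-t_j)$ and $(-t_i,t_j)$.

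For a polynomial $P$ of degree at most $d$ in each variable, define the four norms
$$\|P\|_{\pm\pm}=\sum_{i,j}\mu_i\mu_j|P(\pm t_i,\pm t_j)| .$$
By Lemma 4.3, changing one sign changes the norm by a factor between $1/\kappa$ and $\kappa$. Set $P_1=y_1w_1$ and $P_2=y_2w_2$, and write $\alpha=\|P_1\|_{++}$ and $\beta=\|P_2\|_{++}$.

On the $(+,+)$ grid, both polynomials are nonnegative. On the $(+,-)$ grid, we have $P_1\ge0\ge P_2$ and $P_1+P_2\ge0$. Therefore
$$\alpha+\beta=\|P_1+P_2\|_{++}\le\kappa\|P_1+P_2\|_{+-}=\kappa\bigl(\|P_1\|_{+-}-\|P_2\|_{+-}\bigr)\le\kappa^2\alpha-\beta .$$
The $(-,+)$ grid gives $\alpha+\beta\le\kappa^2\beta-\alpha$ in the same way. Adding yields $3(\alpha+\beta)\le\kappa^2(\alpha+\beta)$, so $\alpha=\beta=0$.

Thus $P_1$ and $P_2$ vanish on a $(d+1)\times(d+1)$ grid, and $w\equiv0$. This contradicts Lemma 4.2(a). Hence $\varepsilon\ge\min(r_1,r_2)\,t_0\,64^{-B-1}$. ∎

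**Proof of Theorem 4.4(ii).** Since $w\not\equiv0$, we can choose $s$ in Lemma 4.2(b) so that $W_1$ and $W_2$ are not both zero polynomials. By (3), if one were zero, the other would vanish on an interval. So both are nonzero.

Multiplying the inequalities in (3) gives, for all but finitely many $v\in(\varepsilon,v_0]$,
$$\log\frac{W_1(-v)}{W_1(v)}+\log\frac{W_2(v)}{W_2(-v)}\ge\log\frac{\varepsilon_0}{r_1s}\ge\log\frac{\varepsilon_0}{3\varepsilon}.$$
Integrate against $dv/v$ over $(\varepsilon,v_0]$. By Lemma 2.1, the integral of the left side is at most $\pi^2B$. ∎

### A.3 The penalty weight (Lemma 4.5)

*Role: This construction is used in all three parts of Theorem 4.6.*

Put $\delta=\varepsilon/2$ and $t=v-\delta$. Let $l$ be the least positive integer with $4^l\ge2880Al^2$, and let $\eta=2^{-l}$. Then $2l\log2=\log A+O(\log\log A)$. Nonnegative rational functions are given the value $+\infty$ at their poles.

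*Step 1 (a switch).* Take $N$ from Lemma 2.2 for $[\delta,3]$ and $\eta$, and set
$$S(t)=\Bigl(\frac{N(t)}{N(-t)}\Bigr)^2(1-t/3)^{-2l}.$$
Inspection of the factors gives the following properties.

- $S$ is analytic with $|S|\le1$ on $\operatorname{Re}t\le0$.
- $S$ is nondecreasing on $[-\delta,\delta)$.
- $S\ge1/\eta$ on $[\delta,3]$.
- $0\le S\le\eta$ on $(-\infty,-\delta]$. For $t\le-3$, this follows from the last factor.

We claim that
$$|tS'(t)|\le8l^2\eta\qquad(t\le-\delta).\tag{5}$$
The function $\zeta\mapsto S(t+|t|\zeta)$ is bounded by $1$ on the unit disc, so its Taylor coefficients have modulus at most $1$. Its Taylor polynomial of degree $l$ is therefore bounded by $\eta+2^{-l}=2\eta$ on $[-\frac12,0]$. Markov's inequality $\|P'\|_I\le2(\deg P)^2\|P\|_I/|I|$, for the supremum norm on an interval $I$, gives (5).

*Step 2 (a scale factor).* Let $a$ range over the nodes $2^j\delta$ with $0\le j\le J:=\lceil\log_2(3/\delta)\rceil$, and set
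$$G(t)=\sum_a\frac a{(t-a)^2}.$$
This function is positive, increases on $(-\infty,\delta)$, and tends to $+\infty$ at $\delta$. We claim that
$$|t|G(t)\le4\ \text{ and }\ |t|G'(t)\ge\frac{G(t)}{18}\quad(t\le-\delta),\qquad (t-\delta)G(t)\ge1\quad(\delta<t\le3).\tag{6}$$

The first bound follows from $\sum_a\min(a/|t|,|t|/a)\le4$.

For the second, each term with $a\le|t|$ is at most $|t|$ times its own derivative. Either these are all the terms, or one of them has $a\in(|t|/2,|t|]$. In the latter case, that term alone is at least $2/(9|t|)\ge G(t)/18$.

For the third, use the node $a=\delta$ when $t\le2\delta$. When $t>2\delta$, use a node in $(t/2,t]$, whose term is at least $2/t$.

*Step 3 (combination).* Define
$$\omega_0(v)=\frac{G(t)}{10}\Bigl(1+\frac{S(t)}{144\,l^2\eta}\Bigr).$$
For $t\le-\delta$, (5) and (6) show that its logarithmic derivative is at least $(\frac1{18}-\frac8{144})/|t|=0$. On $[-\delta,\delta)$, both factors are nondecreasing. Thus $\omega_0$ is nondecreasing for $v<\varepsilon$, and it tends to $+\infty$ at $\varepsilon$.

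For $v\le0$, we have $\varepsilon-v\le2|t|$, so $(\varepsilon-v)\omega_0(v)\le\frac8{10}(1+\frac1{144})<1$. For $\varepsilon<v\le3$,
$$(v-\varepsilon)\,\omega_0(v)\ge\frac{4^l}{1440\,l^2}\ge2A .$$

*Step 4 (removal of the poles).* Choose $\varepsilon_1\in(0,\varepsilon)$ with $\varepsilon_1\omega_0(\varepsilon_1)\ge2A$. Set
$$\Lambda=\frac{2A}{\min(\varepsilon_1,\varepsilon-\varepsilon_1)},\qquad\omega=\Bigl(\frac1{\omega_0}+\frac1\Lambda\Bigr)^{-1}.$$
Then $\omega$ is an increasing function of $\omega_0$, and $\frac12\min(\omega_0,\Lambda)\le\omega\le\omega_0$. This proves (W1)–(W3).

The function $\omega$ is finite and positive on $\mathbb R$, so in lowest terms it is a quotient of positive polynomials. Its degree equals that of $\omega_0$, which is at most $2(J+1)+2l+2\deg N$. Finally,
$$2\deg N\le2+\pi^{-2}\log(24/\varepsilon)\,(2l+4)\log2,$$
which gives the stated degree bound. ∎

### A.4 Convergence: proof of Theorem 4.6

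Write $\bar d(x)$ for the mean output of Algorithm 1 at $x$. On each instance, the output is bounded by a constant $M$. For every $\hat x\in C$, nonexpansiveness of $P_C$ gives
$$\mathbb E\bigl[\|x^{k+1}-\hat x\|^2\mid\mathcal F_k\bigr]\le\|x^k-\hat x\|^2-2\lambda_k\langle\bar d(x^k),x^k-\hat x\rangle+M^2\lambda_k^2 .\tag{7}$$

**Proof of (i) and (ii).**

*Step 1 (the rule).* With $\omega=q/p$ from Lemma 4.5, take
$$\Phi=\nabla g+\sum_a\omega(h_a)\nabla h_a,\qquad\Pi=\prod_ap(h_a).$$

- For (i), use $g=0$, $h_a=f_a-\min(b_a,0)$ for $1\le a\le m$, and $A=2m+1$.
- For (ii), use $g=f_1/\varepsilon$, the single function $h=f_2-b_2$, and $A=2+(K/r_1)(1+3/\gamma)$.

In both cases, $h_a(x^*)\le0$. The batch size is at most two plus the number of functions $h_a$ times the degree in Lemma 4.5. Since $\log K\le L$ in (ii), this gives the stated sizes.

Define $\psi(v)=\int_0^v\omega(\min(s,\varepsilon))\,ds$. By (W1), it is convex and increasing. Hence $\Psi=g+\sum_a\psi(h_a)$ is convex and $C^1$. Fix any minimizer $\hat x$ of $\Psi$ on $C$, and write $\hat h_a=h_a(\hat x)$.

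*Step 2 (minimizers are accurate).* Optimality and convexity give
$$0\ge\langle\nabla\Psi(\hat x),\hat x-x^*\rangle\ge g(\hat x)-g(x^*)+\sum_a\psi'(\hat h_a)\hat h_a .\tag{8}$$
Each summand is at least $-1$ by (W2). If $\hat h_a\ge\varepsilon_1$, then (W1) and (W3) show that its summand is at least $A\hat h_a/\varepsilon_1\ge A\max(1,\hat h_a)$.

In case (i), inequality (8) yields
$$\sum_a\psi'(\hat h_a)(\hat h_a)_+\le m<A .\tag{9}$$
Hence all $\hat h_a<\varepsilon_1$, and $\operatorname{err}(\hat x)\le\varepsilon$ by (1).

In case (ii), we first show that
$$g(x^*)-g(x)\le(K/r_1)\max\{1,h(x)/\gamma\}\qquad(x\in C).\tag{10}$$
By (1), we have $f_1(x^*)=\sigma/r_1$, and $f_1\ge0$ at every point of $C$ where $h<\gamma$. This proves (10) when $h(x)<\gamma$. Otherwise, take $0<\theta<\gamma/h(x)$. The point $x^*+\theta(x-x^*)$ has $h<\gamma$, so convexity gives
$$0\le f_1(x^*)+\theta\bigl(f_1(x)-f_1(x^*)\bigr).$$
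Letting $\theta\uparrow\gamma/h(x)$ proves (10).

If $\hat h\ge\varepsilon_1$, then (8) and (10) give $A\max(1,\hat h)\le(K/r_1)\max(1,\hat h/\gamma)$, contrary to the choice of $A$. So $\hat h<\varepsilon_1$. Inequality (8) also gives $g(\hat x)\le g(x^*)+1$, that is, $f_1(\hat x)\le f_1(x^*)+\varepsilon$. Hence $\operatorname{err}(\hat x)\le\varepsilon$.

*Step 3 (the drift).* By convexity,
$$\langle\Phi(x),x-\hat x\rangle\ge\Xi(x):=g(x)-g(\hat x)+\sum_a\omega(h_a(x))\bigl(h_a(x)-\hat h_a\bigr).$$
If all $h_a(x)\le\varepsilon$, convexity of $\psi$ gives $\Xi(x)\ge\Psi(x)-\Psi(\hat x)$.

Now suppose $\varepsilon<\max_ah_a(x)\le3$. Every summand with $h_a(x)>\varepsilon$ is at least $A$, by (W3). In case (ii), (10) then gives
$$\Xi(x)\ge A-1-(K/r_1)(1+3/\gamma)=1.$$
In case (i), a summand with $h_a(x)\le0$ is at least $-1$, by (W2). A summand with $0<h_a(x)<\hat h_a$ is at least $-\omega(\hat h_a)\hat h_a$, by (W1). All other summands are nonnegative. By (9), $\Xi(x)\ge A-2m=1$.

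When Step 1 of Algorithm 1 is used, we have $\langle\nabla h_a(x),x-\hat x\rangle\ge h_a(x)-\hat h_a\ge1/2$. Put $c_0=\min\{\frac12,\min_C\Pi\circ F\}>0$. Averaging (4) over $Y^1$ gives
$$\langle\bar d(x),x-\hat x\rangle\ge c_0\min\{1,\Psi(x)-\min_C\Psi\}\qquad(x\in C).$$

*Step 4 (convergence).* Apply Lemma 2.3 to (7) for each $\hat x$ in a countable dense subset of the minimizers of $\Psi$. Almost surely, $\|x^k-\hat x\|$ converges for all these points, and hence for every minimizer. Also, almost surely,
$$\sum_k\lambda_k\min\{1,\Psi(x^k)-\min_C\Psi\}<\infty .$$
Since $\sum\lambda_k=\infty$ and $C$ is compact, some cluster point minimizes $\Psi$. The distance to this point converges, so its limit is zero. By Step 2, the limit point has error at most $\varepsilon$. ∎

**Proof of (iii).**

*Step 1 (the rule).* Put $g_i=r_if_i$, so that $g_i(x^*)\le\sigma\le\varepsilon_0$. Let the $h_a$ be the $2m$ functions $g_i-\varepsilon_0$ and $f_i-b_i$. Set
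$$\alpha=10(m+1)2^m,\qquad\eta=\frac1{2m\alpha K},\qquad A=2m\alpha K+2m+1 .$$
Take $\omega$ from Lemma 4.5 for this $A$, and $N$ from Lemma 2.2 for $[\varepsilon,4]$ and $\eta$. The function
$$U(t)=\frac{N(t)^2}{N(t)^2+N(-t)^2}$$
has a positive denominator and takes values in $[0,1]$. It satisfies $U\ge\frac12$ on $[0,\infty)$ and $U\le\eta$ on $[-4,-\varepsilon]$.

In Step 2 of Algorithm 1, let $I=\{i:r_iY_i^1\ge-1\}$. This set contains every $i$ with $g_i(x)\ge0$, and $g_i(x)\ge-2$ for all $i\in I$. Use
$$\Phi=\sum_a\omega(h_a)\nabla h_a+\sum_{i\in I}\nu_i\nabla g_i,\qquad\nu_i=\frac\alpha\varepsilon\cdot\frac{\varepsilon_0^2}{\varepsilon_0^2+g_i^2}\prod_{j\in I\setminus\{i\}}U(g_i-g_j),$$
and let $\Pi$ be the product of all the denominators. The total degree is $O(L\log K)$.

*Step 2 (the drift).* Let $\operatorname{err}(x)\ge\varepsilon$ and $\max_ah_a(x)\le3$. Convexity gives
$$\langle\Phi(x),x-x^*\rangle\ge\sum_a\omega(h_a)h_a+\sum_{i\in I}\nu_i(g_i-\sigma).\tag{11}$$
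Each term of the first sum is at least $-1$. Since $\varepsilon_0^2|g_i-\sigma|/(\varepsilon_0^2+g_i^2)\le2\varepsilon_0$, each term of the second is at least $-2\alpha K$. If some $h_a\ge\varepsilon$, its term is at least $A$, so the right side of (11) is at least $1$.

Otherwise, $\sigma+\varepsilon\le\max_ig_i\le2\varepsilon_0\le2$. A maximizing index lies in $I$ and contributes at least $\alpha2^{-m}/5=2m+2$. A negative term of the second sum has $g_i-\max_jg_j\in[-4,-\varepsilon]$, so it is at least $-2\alpha K\eta=-1/m$. Again the right side of (11) is at least $1$.

When Step 1 of Algorithm 1 is used, $\langle\nabla h_a(x),x-x^*\rangle\ge h_a(x)>1$. There are finitely many choices of $I$. Hence there is $c_0>0$ such that $\langle\bar d(x),x-x^*\rangle\ge c_0$ whenever $x\in C$ and $\operatorname{err}(x)\ge\varepsilon$.

*Step 3 (recurrence).* Fix $k_0$, and let $\tau$ be the first $k\ge k_0$ with $\operatorname{err}(x^k)<\varepsilon$. Summing (7) up to $\tau$ gives
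$$2c_0\,\mathbb E\sum_{k_0\le k<\tau}\lambda_k\le(\operatorname{diam}C)^2+M^2\sum_k\lambda_k^2<\infty .$$
Thus $\tau<\infty$ almost surely, for every $k_0$. ∎

### A.5 The original ABP step (Remark 2)

On batch averages, the ABP direction is
$$d=\sum_i\chi_i\nabla f_i+\beta\,(x-P_Cx),$$
where the weights $\chi_i$ depend only on the sampled values. The step is $-\lambda_kd/\max(\mu,\|d\|)$, with a fixed $\mu>0$, and has length at most $\lambda_k$. Put $w=\mathbb E(\chi_1,\chi_2)$. On $V$, it again has degree at most $B$ in each variable.

Given an admissible pair, use the one-dimensional instance $x\mapsto f(\vartheta x)$ on $T/\vartheta$, for small $\vartheta>0$. Choose $\delta$ as in the proof of Lemma 4.1, with $[0,\delta]\subset T$. On $[0,\delta/\vartheta]$, the term $x-P_Cx$ vanishes and $|d|\le\mu$. So the mean step there is $-\lambda_k\vartheta\langle w(f(\vartheta x)),u\rangle/\mu$.

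Under either hypothesis of Lemma 4.1, the same stopping argument bounds the probability of crossing $\delta/\vartheta$ by $\vartheta^2\delta^{-2}\sum_k\lambda_k^2$. This tends to zero with $\vartheta$. By convexity, the error also exceeds $\varepsilon'$ to the left of the decision set. Thus Lemmas 4.1 and 4.2, and with them Theorem 4.4, hold for this step.

Finally, take $m=2$, $r=(\frac12,\frac12)$ and $b\ge(\frac12,\frac12)$. On $V$, the image penalty vanishes. Hence $w_i(y)$ is a fixed multiple of the probability that the $i$th batch mean is nonnegative and is selected as the larger one. Take $y=(-2\theta,\theta)/\sqrt B$. By the central limit theorem, both probabilities have limits as $B\to\infty$, and these limits tend to $3/8$ as $\theta\downarrow0$. So $\langle w(y),y\rangle<0$ for a small fixed $\theta$ and all large $B$. Lemma 4.2(a) then forces $\varepsilon\ge\theta/(2\sqrt B)$. ∎
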